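# Uniform asymptotic control of the False Discovery Rate, at nearly all levels, under weak Gaussian dependence

Claude

*Autonomous unpublished manuscript*

*Controllo asintotico uniforme del False Discovery Rate, a quasi tutti i livelli, sotto dipendenza gaussiana debole*

**Riassunto:** Consideriamo $m$ statistiche congiuntamente gaussiane, normali standard sotto l'ipotesi nulla, ciascuna con covarianza superiore a $\delta$ in modulo con al più $\delta m$ statistiche nulle. L'eccesso del FDR di Benjamini e Hochberg sul valore del caso indipendente, integrato rispetto al livello, non supera $100\,\delta\log m$, qualunque siano i segnali. La scala $1/\log m$ è ottimale.

**Abstract:** Consider $m$ one-sided or two-sided tests based on jointly Gaussian statistics that are standard normal under the null. Suppose each statistic has absolute covariance above $\delta$ with at most $\delta m$ null statistics. We prove that the excess of the Benjamini–Hochberg FDR over its value under independence, integrated over the nominal level, is at most $100\,\delta\log m$, whatever the signals. If $\delta\log m\to0$, the method is therefore asymptotically valid outside a set of levels of vanishing measure, and at every level after a vanishing random reduction of the level. The scale $1/\log m$ is sharp. Exceptional levels can occur when non-null variances differ from one. Under further conditions, the asymptotic result extends to plug-in methods and to Student statistics from non-Gaussian data.

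**Keywords:** Multiple Hypothesis Testing, False Discovery Rate, Gaussian dependence, sparse signals, α-mixing

## 1. Introduction

Benjamini and Hochberg (1995) showed that their method (BH) controls the False Discovery Rate (FDR) for independent tests, and Benjamini and Yekutieli (2001) extended this to positive regression dependence. Farcomeni (n.d., 2007) asked whether a large number of tests makes such sign conditions unnecessary. The first of these works treats α-mixing $p$-values with $\alpha(n)=O(n^{-3-\epsilon})$, a limiting proportion of false nulls and a fixed alternative distribution. It names Gaussian statistics with decaying covariance as an example.

Results of this kind, including those of Storey et al. (2004), rest on a law of large numbers at the rejection threshold. That law can fail when signals are sparse and a few groups of strongly dependent tests account for the rejections. Gontscharuk and Finner (2013) showed that weak dependence alone does not then imply FDR control. Clarke and Hall (2009) and Liu and Shao (2014) reach small thresholds under conditions that keep large statistics from forming such groups.

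Gaussianity alone is not enough either. Dobriban (2026) disproved FDR control for correlated two-sided tests, and Lei (2026) showed that the FDR at level $\rho$ can be of order $\rho\sqrt{\log(1/\rho)}$. Wei (2026) gives an upper bound of order $\rho\log(1/\rho)$ for arbitrary correlations. Shang and Guo (2026) give a bound free of the number of tests when correlations decay with distance, at rates arbitrarily close to the inverse logarithm.

In this paper we show that the two assumptions together recover the bound of the independent case, with its exact constant, at all but a vanishing set of levels. The number, strength and location of the signals are arbitrary. Each statistic may have correlations of any size and sign, including $\pm1$, with $o(m/\log m)$ others, provided its remaining correlations are $o(1/\log m)$.

The exceptional levels cannot be removed from our main theorem, but they can be avoided by lowering the level by a small random amount. Our example of an exceptional level uses non-null variances smaller than one. We do not settle whether such levels exist when all variances equal one.

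## 2. Background

Let $X=(X_1,\dots,X_m)$, $m\ge2$, be Gaussian with a possibly singular covariance matrix $\Sigma$. Let $\mathcal H_0$ be the set of the $m_0$ true nulls, and $a=1-m_0/m$. We assume $X_i\sim N(0,1)$ for $i\in\mathcal H_0$. The other statistics have arbitrary means and variances.

Write $\bar\Phi$ for the standard normal tail. For one-sided tests put $\langle y\rangle=y$ and $Q=\bar\Phi$. For two-sided tests put $\langle y\rangle=|y|$ and $Q=2\bar\Phi$. The $p$-values are $p_j=Q(\langle X_j\rangle)$, and $x(t)=Q^{-1}(t)$ is the critical value for size $t$. Results hold for both kinds of test unless stated otherwise.

Let $N(t)$ count the $p$-values not exceeding $t$, and let $V(t)$ count the null ones among them. At level $\rho>0$, the BH threshold, number of rejections and proportion of false rejections are

$$T_\rho=\max\{t\ge0: mt\le\rho N(t)\},\qquad R_\rho=N(T_\rho),\qquad \Gamma_\rho=\frac{V(T_\rho)}{\max(R_\rho,1)} .$$

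Note that $T_\rho=\rho R_\rho/m$. The threshold does not decrease when the level is raised or a $p$-value is lowered.

Under independence, $\mathrm{FDR}(\rho)=E[\Gamma_\rho]$ equals $(1-a)\rho$ for $\rho\le1$. The plug-in method exploits this by running BH at level $\rho/(1-\hat a)$, where $\hat a$ estimates $a$ (everything is rejected if $\hat a\ge1$). We measure the effect of dependence by

$$\Delta=\int_0^1\{\mathrm{FDR}(\rho)-(1-a)\rho\}_+\,d\rho .$$

The positive part is inside the integral, so conservative levels cannot compensate for liberal ones.

We measure dependence by

$$\delta=\min\big\{d\ge0:\ \#\{i\in\mathcal H_0:|\Sigma_{ij}|>d\}\le dm\ \text{ for every } j\big\}. \tag{1}$$

Covariances between non-null statistics do not enter (1). Table 1 lists sufficient conditions for $\delta\log m\to0$.

**Table 1:** *Conditions implying $\delta\log m\to0$, for unit variances*

| Structure | Condition |
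|---|---|
| Independent blocks, arbitrary inside | block sizes $o(m/\log m)$ |
| Sequence, or field on a lattice of fixed dimension | correlations $o(1/\log n)$ at distance $n$ |
| α-mixing sequence of statistics | $\alpha(n)=o(1/\log n)$ |
| Arbitrary | $\lambda_{\max}(\Sigma)=o(m/\log^3m)$ |

For the second row, set aside the $\sqrt m$ nearest sites. The third follows from $\arcsin|\Sigma_{ij}|\le2\pi\alpha(|i-j|)$. The fourth follows from $\sum_i\Sigma_{ij}^2\le\lambda_{\max}$, which gives $\delta\le(\lambda_{\max}/m)^{1/3}$.

## 3. Asymptotic Validity of the BH and Plug-in Methods Under Dependence

**Theorem 1** *In the model of Section 2,*

$$\Delta\le100\,\delta\log m .$$

Hence the levels with $\mathrm{FDR}(\rho)>(1-a)\rho+\eta$ form a set of measure at most $100\,\delta\log m/\eta$. This set may depend on $m$ and on the law of $X$. The constant has not been optimized. At a prescribed level we obtain the following.

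**Corollary 1** *In the same model, let $0<w<\rho<1$ and $b=(1-a)\rho+100\,\delta\log m/w$.*

*(i) BH at level $\rho-wU$, with $U$ uniform on $(0,1)$ and independent of the data, has FDR at most $b$.*

*(ii) Let $D=(R_\rho-R_{\rho-w})/\max(R_\rho,1)$. Then $\mathrm{FDR}(\rho)\le b+E[D]$. The rule that reports the BH rejections when $D\le\eta$, and none otherwise, has FDR at most $b+\eta$.*

If $\delta\log m\to0$, taking $w=\sqrt{\delta\log m}$ in (i) gives asymptotic control at every level, uniformly over the signals. Part (ii) says that unmodified BH can then fail only if a vanishing reduction of the level removes a non-vanishing fraction of its rejections. This fraction can be computed from the data.

**Theorem 2** *In the model of Section 2, let $m\to\infty$ with $\delta\log m\to0$. Suppose $(\hat a-a^*)\log m\to0$ in probability, for non-random $a^*\le a$ with $1-a^*$ bounded away from $0$ and $\infty$. Then the plug-in method satisfies*

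$$\int_0^1\{\mathrm{FDR}_{PI}(\rho)-\rho\}_+\,d\rho\to0 .$$

Consider the estimator of Storey (2002), $1-\hat a=\{1-N(t_0)/m\}/(1-t_0)$, with $a^*=E[\hat a]\le a$. Square-integrable functions of two jointly normal variables have absolute correlation no larger than that of the variables (Gebelein, 1941). So the condition on $\hat a$ holds if $a$ stays away from one and the mean absolute correlation over all pairs is $o(1/\log^2m)$.

The statistics need not be exactly Gaussian. Let $Y_1,\dots,Y_n$ be independent copies of a vector in $\mathbb R^m$ with positive variances, and let $\mathcal H_0$ be the set of coordinates with mean zero. Compute $\delta$ from the correlation matrix, and put

$$B^4=E\Big[\max_j\frac{(Y_{1j}-EY_{1j})^4}{\mathrm{Var}(Y_{1j})^2}\Big].$$

Let $S_j=\sqrt n\,\bar Y_j/\hat\sigma_j$, where $\hat\sigma_j^2$ is the empirical variance ($S_j=0$ if it vanishes).

**Theorem 3** *If $m\to\infty$, $\delta\log m\to0$ and $B^6(\log m)^{36}/n\to0$, then BH applied to the $p$-values $Q(\langle S_j\rangle)$ satisfies $\Delta\to0$, whatever the non-null means.*

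For uniformly sub-exponential standardized coordinates $B=O(\log m)$, so a sample size polynomial in $\log m$ suffices.

The last result shows that the logarithm and the integration over levels are both needed.

**Theorem 4** *(i) For every $\gamma>0$ there is a sequence of Gaussian models with unit variances and all correlations equal to $\pm\gamma/\log m$, such that $\liminf\Delta>0$.*

*(ii) For one-sided tests there is a sequence of Gaussian models made of independent triples, with $\delta=1/m$, $a=2/3$ and non-null variances below one, such that $\liminf \mathrm{FDR}(\rho)\ge1.7\,(1-a)\rho$ at $\rho=0.05$.*

In (i), $\lambda_{\max}\sim\gamma m/\log m$, so the last row of Table 1 is optimal up to the power of the logarithm. We do not claim that the logarithm in its first row is necessary.

## 4. Proof of Theorem 1

As in Fithian and Lei (2022), we move one null statistic while holding its regression residuals fixed. As in Nguyen and Fithian (2025), we mask some of its neighbours. The new point is that only neighbours that are losing significance need masking. These would be even more significant if the null took a typical value. Their number can therefore be bounded in an unconditioned sample, which is the same for all nulls.

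Let $\lambda=-(\log Q)'$ be the normal hazard function. It is increasing, and $\lambda(y)\le y+1$ for $y\ge0$. Integrating it gives

$$Q(\langle y\rangle)\le s\le1,\ \ |y'-y|\le h\quad\Longrightarrow\quad Q(\langle y'\rangle)\le s\,e^{h\lambda(x(s))}, \tag{2}$$

$$\{x(u)-x(t)\}\,\lambda(x(t))\le\log(t/u),\qquad 0<u\le t<1. \tag{3}$$

We may assume $m_0\ge1$, so that $\delta\ge1/m$. Since $\Delta\le1$, we may also assume $\delta\log m\le1/100$. Levels below $1/m$ contribute at most $1/m\le1.5\,\delta\log m$ to $\Delta$. From now on $1/m\le\rho<1$, so every nonzero BH threshold lies in $[\tau,1)$, where $\tau=m^{-2}$.

**Step 1: masking.** Fix $i\in\mathcal H_0$. The residuals $W_j=X_j-\Sigma_{ij}X_i$ are jointly independent of $X_i$. Let $\epsilon=1$ for one-sided tests, and let $\epsilon$ be an independent uniform sign for two-sided tests. For $u\in(0,1)$ define

$$c_j=\epsilon\Sigma_{ij},\qquad X_j(u)=W_j+c_j\,x(u),\qquad p_j(u)=Q(\langle X_j(u)\rangle).$$

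Then $p_i(u)=u$. For an independent uniform $u$, the vector $X(u)$ has the law of $X$.

Call $j$ a *neighbour* if $|\Sigma_{ij}|>\delta$. A neighbour is *adverse at $u$* if $c_j<0$ (one-sided tests) or $c_jX_j(u)<0$ (two-sided tests). Set $\tilde p_j(u)=1$ for adverse neighbours and $\tilde p_j(u)=p_j(u)$ for all other $j$. The index $i$ is never adverse. A neighbour that is not adverse at $t$ is not adverse at any $u<t$, and has $p_j(u)\le p_j(t)$. Therefore

$$\tilde p_j(u)\le\tilde p_j(t)\quad\text{for every neighbour $j$ and } u<t. \tag{4}$$

Let $T_\rho(u)\ge\tilde T_\rho(u)$ be the BH thresholds of $p(u)$ and $\tilde p(u)$. With $0/0=0$, we have $\Gamma_\rho=(\rho/m)\sum_{i\in\mathcal H_0}1_{\{p_i\le T_\rho\}}/T_\rho$. Hence

$$\mathrm{FDR}(\rho)\le\frac\rho m\sum_{i\in\mathcal H_0}E[I_i(\rho)+J_i(\rho)], \tag{5}$$

where

$$I_i(\rho)=\int_0^1\frac{1_{\{u\le\tilde T_\rho(u)\}}}{\tilde T_\rho(u)}\,du,\qquad J_i(\rho)=\int_0^1\frac{1_{\{\tilde T_\rho(u)<u\le T_\rho(u)\}}}{T_\rho(u)}\,du .$$

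Both integrals are functions of $(W,\epsilon)$.

**Step 2: the term $I_i$.** Put $\chi_\rho(u,t)=1_{\{\tilde T_\rho(u)\ge t\}}$. Since $\tilde T_\rho(u)\in\{0\}\cup[\tau,1)$,

$$\frac{1_{\{u\le\tilde T_\rho(u)\}}}{\tilde T_\rho(u)}=\frac{\chi_\rho(u,u)}{u\vee\tau}-\int_{u\vee\tau}^1\chi_\rho(u,t)\,\frac{dt}{t^2}.$$

Integrating in $u$ gives

$$I_i(\rho)\le1+\int_\tau^1\int_0^t\{\chi_\rho(t,t)-\chi_\rho(u,t)\}\,du\,\frac{dt}{t^2}. \tag{6}$$

Fix $u<t$ and let $K=(t/u)^\delta$. For every $j$,

$$\tilde p_j(u)\le K\max\{\tilde p_j(t),t\}.$$

For neighbours this follows from (4). For the others it follows from (2) and (3), with $h=\delta\{x(u)-x(t)\}$.

Suppose $s=\tilde T_\rho(t)\ge t$. Then at least $ms/\rho$ entries of $\tilde p(u)$ are at most $Ks$, so $\tilde T_{K\rho}(u)\ge Ks\ge t$. Thus any two levels with $\chi_\rho(t,t)=1$ and $\chi_\rho(u,t)=0$ have ratio less than $K$. Within $(0,1)$, such levels have measure at most $1-1/K\le\delta\log(t/u)$. By (6),

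$$\int_{1/m}^1\{I_i(\rho)-1\}_+\,d\rho\le\delta\int_\tau^1\int_0^t\log(t/u)\,du\,\frac{dt}{t^2}=2\,\delta\log m. \tag{7}$$

**Step 3: the term $J_i$.** Let $\mathcal S$ consist of the numbers $1,\frac12,\frac14,\dots$ that are at least $\tau$, so that $\#\mathcal S\le3\log_2m$. For $s\in\mathcal S$ and $u<s$, let $\ell(u,s)$ be the Lebesgue measure of

$$\mathcal L(u,s)=\{\rho\in[1/m,1):\ \tilde T_\rho(u)<u\le T_\rho(u),\ \ s/2<T_\rho(u)\le s\}.$$

Then

$$\int_{1/m}^1J_i(\rho)\,d\rho\le\sum_{s\in\mathcal S}\frac2s\int_0^s\ell(u,s)\,du. \tag{8}$$

We bound $\ell(u,s)$ using the original sample $X$, on the event $\mathcal E=\{-1\le\epsilon X_i\le0\}$. This event is independent of $(W,\epsilon)$ and has probability greater than $1/3$. Put

$$b_i(s)=\#\{j:\ p_j\le s,\ |\Sigma_{ij}|>\delta\},\qquad K=e^{0.11}(s/u)^\delta .$$

Two facts hold on $\mathcal E$.

(a) If $j$ is adverse at $u$ and $p_j(u)\le s$, then $p_j\le s$.

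(b) If $j$ is not a neighbour and $p_j\le s$, then $p_j(u)\le Ks$.

Both are trivial for $s=1$. For $s\le1/2$ we have $x(u)\ge0\ge\epsilon X_i$ and

$$X_j=X_j(u)-c_j\{x(u)-\epsilon X_i\}.$$

For adverse $j$ this gives $\langle X_j\rangle\ge\langle X_j(u)\rangle$, which proves (a). For (b), apply (2) with $h=\delta\{x(u)+1\}$. By (3) and $0\le x(s)\le2\sqrt{\log m}$,

$$h\lambda(x(s))\le\delta\log(s/u)+\delta\{x(s)+1\}^2\le\delta\log(s/u)+11\,\delta\log m\le\log K .$$

Now take $\rho\in\mathcal L(u,s)$, and write $T=T_\rho(u)$, $R=mT/\rho$ and $b=b_i(s)$. By (a), at least $R-b$ entries of $\tilde p(u)$ are at most $T$. If $b<R$, the masked threshold at level $\rho R/(R-b)$ is therefore at least $T\ge u$. Every $\rho'\in\mathcal L(u,s)$ must lie below that level, which gives

$$\rho'-\rho<b/R .$$

This is trivially true if $b\ge R$. Taking $\rho'=\rho$ shows that $\mathcal L(u,s)$ is empty when $b=0$.

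Since $Ks>T$, the maximality of $T$ implies that fewer than $mKs/\rho<2KR$ entries of $p(u)$ are at most $Ks$. By (b), $N(s)-b<2KR$. Combining the two bounds,

$$\ell(u,s)\le\min\Big\{1,\frac{2Kb}{N(s)-b}\Big\}\le3K\,\frac{b_i(s)}{N(s)} .$$

Insert this in (8), and use $6e^{0.11}/(1-\delta)<7$. On $\mathcal E$, the left side of (8) is then at most $7\sum_s b_i(s)/N(s)$. That left side is independent of $\mathcal E$, so

$$E\int_{1/m}^1J_i(\rho)\,d\rho\le21\sum_{s\in\mathcal S}E\Big[\frac{b_i(s)}{N(s)}\Big]. \tag{9}$$

**Step 4: summing over the nulls.** The right side of (9) involves the same sample $X$ for every $i$. By (1),

$$\sum_{i\in\mathcal H_0}b_i(s)=\sum_{j:\,p_j\le s}\#\{i\in\mathcal H_0:|\Sigma_{ij}|>\delta\}\le\delta m\,N(s).$$

From (5), (7) and (9) we conclude that

$$\Delta\le(1.5+2+63/\log2)\,\delta\log m\le100\,\delta\log m. \qquad\square$$

## 5. Proofs of the Extensions

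We use one elementary fact. If two rejection sets are nested, their proportions of false rejections differ by at most the fraction of the larger set that lies outside the smaller.

*Proof of Corollary 1.* The average of $\mathrm{FDR}$ over $[\rho-w,\rho]$ is at most $(1-a)\rho+\Delta/w$, which gives (i). Part (ii) follows from $\Gamma_\rho\le\Gamma_{\rho-wU}+D$. $\square$

**Lemma 1** *Let $h>0$ and $\omega_\rho=R_{\rho e^{-h}}/R_{\rho e^h}$, with $\omega_\rho=1$ if $R_{\rho e^h}=0$.*

*(i) $\Gamma$ varies by at most $1-\omega_\rho$ over the levels in $[\rho e^{-h},\rho e^h]$, and*

$$\int_0^\infty(1-\omega_\rho)\,\frac{d\rho}\rho\le2h(1+\log m).$$

*(ii) Let primes refer to a second vector of $p$-values, and let $0<2\gamma\le\log m$. Suppose that for all $t\ge m^{-3}$,*

$$N(t)\le e^\gamma N'(e^\gamma t),\qquad N'(t)\le e^\gamma N(e^\gamma t),\qquad V'(t)\le e^\gamma V(e^\gamma t).$$

*Then $\int_0^1(\Gamma'_\rho-\Gamma_\rho)_+\,d\rho\le1/m+2\gamma+8\gamma(1+\log m)$.*

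*Proof.* The first claim in (i) is the fact above. For the second, let $G(k)=\log k$ for $k\ge1$ and $G(0)=-1$. Then $1-\omega_\rho\le G(R_{\rho e^h})-G(R_{\rho e^{-h}})$. The function $G(R_\rho)$ is monotone with values in $[-1,\log m]$, so the integral bound follows.

For (ii), take $h=2\gamma$ and a level $\rho\ge1/m$ with $R'_\rho\ge1$. Let subscripts $\pm$ refer to the levels $\rho e^{\pm h}$. The second assumption gives $T_+\ge e^\gamma T'_\rho$. The third then gives $V'(T'_\rho)\le e^\gamma\Gamma_+R_+$. If $R_-\ge1$, the first gives $T'_\rho\ge e^\gamma T_-$, so in all cases $R'_\rho\ge e^{-\gamma}R_-$. Hence

$$e^{-2\gamma}\omega_\rho\Gamma'_\rho\le\Gamma_+\le\Gamma_\rho+1-\omega_\rho .$$

As $\Gamma'_\rho\le1$, this yields $\Gamma'_\rho\le\Gamma_\rho+2(1-\omega_\rho)+2\gamma$. Now integrate, using (i). $\square$

*Proof of Theorem 2.* Put $\pi=1-a^*$. Choose $h=o(1/\log m)$ such that $(1-\hat a)/\pi\in[e^{-h},e^h]$ with probability tending to one. On that event,

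$$\Gamma_{\rho/(1-\hat a)}\le\Gamma_{\rho/\pi}+1-\omega_{\rho/\pi}.$$

We have $(1-a)\rho/\pi\le\rho$, and BH at any level of at least one has FDR $1-a$. The integral in the theorem is therefore at most $\pi\Delta+2h(1+\log m)+o(1)$, which tends to zero. $\square$

*Proof of Theorem 3.* We compare smoothed counts with their Gaussian versions by Lindeberg's method, in the spirit of Chernozhukov et al. (2013). Standardize the variances to one. Let $U=\sqrt n\,\bar Y$, and let $X$ be Gaussian with the same mean and covariance. Fix $\eta\in(0,1)$ and put

$$L=\log m,\qquad\gamma=\eta/L,\qquad h=\gamma/(16\sqrt L),\qquad\beta=2L/h .$$

Constants $C$ may depend on $\eta$, and $m$ is large.

Let $A$ be $\mathcal H_0$ or $\{1,\dots,m\}$, and write $n_A(z,y)=\#\{j\in A:\langle z_j\rangle\ge y\}$. Let $c$ range over the multiples of $h$ with $|c|\le3\sqrt L$, with $c\ge0$ for two-sided tests. With $g(y)=1/(1+e^{-y})$, define

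$$F_{A,c}(z)=\log\Big\{\frac1m+\sum_{j\in A}\sum_\epsilon g\big(\beta(\epsilon z_j-c)\big)\Big\},$$

where $\epsilon$ ranges over $\{1\}$ or $\{\pm1\}$ according to the kind of test. Then

$$(1-m^{-2})\,n_A(z,c+h)\le e^{F_{A,c}(z)}\le n_A(z,c-h)+3/m. \tag{10}$$

The vector $F=(F_{A,c})$ has dimension $q\le CL^2$. For $k\le3$ we have $|g^{(k)}|\le Cg$. The $k$-th derivative of each $F_{A,c}$ in a direction $v$ is therefore at most $C(\beta\|v\|_\infty)^k$ in absolute value.

For a closed set $\mathcal C\subset\mathbb R^q$, let $f_0=\{1-2\,\mathrm{dist}_\infty(\cdot,\mathcal C)/\gamma\}_+$. Let $f$ be its convolution with $N(0,\sigma^2I)$, where $\sigma=\gamma/L$. Then $\|f-f_0\|_\infty\le(2/L)\sqrt{2\log(2q)}\to0$, and the $k$-th derivative of $f$ has operator norm at most $C\sigma^{-k}$. By the chain rule, the third derivative of $f\circ F$ in direction $v$ is bounded by

$$C(\beta\sqrt q/\sigma)^3\|v\|_\infty^3\le CL^{33/2}\|v\|_\infty^3 .$$

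Replace the $n$ summands of $U$, one at a time, by Gaussian ones with the same first two moments. Taylor's formula gives

$$|Ef(F(U))-Ef(F(X))|\le CL^{33/2}(B^3+L^{3/2})/\sqrt n\to0,$$

uniformly in $\mathcal C$. Thus $\Pr\{F(U)\in\mathcal C\}\le\Pr\{\mathrm{dist}_\infty(F(X),\mathcal C)\le\gamma/2\}+o(1)$ for all closed $\mathcal C$. By the theorem of Strassen (1965), there is a coupling under which $\|F(U)-F(X)\|_\infty\le\gamma/2$ with probability tending to one. On that event, (10) and the integrality of the counts give

$$n_A(U,c+h)\le e^\gamma n_A(X,c-h),$$

and the same with $U$ and $X$ exchanged.

Next we studentize. For independent centred vectors $\zeta_k\in\mathbb R^m$, Nemirovski's inequality states that $E\|\sum\zeta_k\|_\infty^2\le CL\sum E\|\zeta_k\|_\infty^2$ (Dümbgen et al., 2010). It gives

$$\max_j|\hat\sigma_j-1|=O_P(B^2\sqrt{L/n})=o_P(h/\sqrt L).$$

So, with probability tending to one, studentization moves every threshold in $[-4\sqrt L,4\sqrt L]$ by at most $h$.

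On these events, let $m^{-3}\le t\le e^{-\gamma}$ and $y=x(t)$. Rounding to the grid gives

$$n_A(S,y)\le e^\gamma n_A(X,y-4h),\qquad n_A(X,y)\le e^\gamma n_A(S,y-4h).$$

Moreover $Q(y-4h)\le e^\gamma t$, because $\lambda(y)\le4\sqrt L$. The assumptions of Lemma 1(ii) therefore hold for these $t$, and they are trivial for $t>e^{-\gamma}$. Applying Theorem 1 to $X$, we get $\limsup\Delta\le8\eta$ for the Student statistics. Let $\eta\to0$. $\square$

## 6. Proof of Theorem 4

**Part (i).** We give nulls and non-nulls opposite loadings on a common factor, a device used by Dobriban (2026) and Lei (2026). Let $m$ be even and $r^2=\gamma/\log m$. Let $Z,\xi_1,\dots,\xi_m$ be independent standard normal, and fix a small $\varepsilon>0$. Take $m/2$ statistics of each of the forms

$$rZ+\sqrt{1-r^2}\,\xi_j\ \ \text{(null)},\qquad r(1/\varepsilon-Z)+\sqrt{1-r^2}\,\xi_j\ \ \text{(non-null)}.$$

Let $\psi=\exp$ for one-sided tests and $\psi=\cosh$ for two-sided tests. Consider levels $\rho\in[0.01,0.5]$. Define $v_0\in(0,6)$ by $1+\psi(v_0)=2/\rho$.

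Condition on $Z$, put $w=\varepsilon Z$, and write critical values as $y=\varepsilon v/r$ with $v\le7$. For small $\varepsilon$ we have $y^2\le\log m$, so $mQ(y)\ge m^{1/3}$ for large $m$. Chebyshev's inequality on a geometric grid of values of $Q(y)$ shows that the counts are uniformly equivalent to their conditional means. Evaluating these means by Mills' ratio gives, uniformly for $x(\rho)\le y\le7\varepsilon/r$,

$$\frac{V(Q(y))}{mQ(y)}=\tfrac12e^{-\varepsilon^2v^2/2}\psi(vw)+o_P(1),$$

$$\frac{N(Q(y))}{mQ(y)}=\tfrac12e^{-\varepsilon^2v^2/2}\{\psi(vw)+\psi(v(1-w))\}+o_P(1).$$

BH selects the smallest $y$ at which the second ratio reaches $1/\rho$. The limiting equation is

$$e^{-\varepsilon^2v^2/2}\{\psi(vw)+\psi(v(1-w))\}=2/\rho. \tag{11}$$

At $w=\varepsilon=0$ its only root in $[0,7]$ is $v_0$, and this root is simple. So for some $w_0>0$, all $|w|\le w_0$ and all small $\varepsilon$, it has a unique root $v(w,\varepsilon^2)$ there, which is simple and smooth. On $\{|\varepsilon Z|\le w_0\}$ it follows that, in probability,

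$$\Gamma_\rho\to\frac\rho2\,M,\qquad M=e^{-\theta^2/2}\psi(\theta Z),\quad\theta=\varepsilon\,v(\varepsilon Z,\varepsilon^2).$$

Set $M=0$ off this event. The probability of the complement is smaller than any power of $\varepsilon$.

For one-sided tests, differentiating (11) gives $\partial_wv(0,0)=v_0(1-e^{-v_0})$. Taylor expansion of $M=1+\theta Z+\theta^2(Z^2-1)/2+\cdots$ then gives

$$E[M]=1+v_0(1-e^{-v_0})\,\varepsilon^2+O(\varepsilon^3).$$

For two-sided tests, (11) gives $(1-w)\,v(w,0)=v_0-v_0^2w^2/(2\sinh v_0)+O(w^3)$. The coefficient of $w^2$ in $v(w,0)^2$ is therefore $v_0^2(3-v_0/\sinh v_0)$. Here

$$M=1+\theta^2(Z^2-1)/2+\theta^4(Z^4-6Z^2+3)/24+\cdots,$$

and orthogonality of the Hermite polynomials gives

$$E[M]=1+v_0^2(3-v_0/\sinh v_0)\,\varepsilon^4+O(\varepsilon^5).$$

Both coefficients are positive, and the remainders are uniform in $\rho$. For small fixed $\varepsilon$ we thus have $\liminf_m\mathrm{FDR}(\rho)>\rho/2=(1-a)\rho$ throughout $[0.01,0.5]$. Fatou's lemma gives $\liminf\Delta>0$.

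**Part (ii).** Let $\rho=0.05$, $m=3n$ and $t_k=\rho k/m$. Put $c=x(t_{2n})=x(1/30)$ and $y=x(t_1)$. With $Z_1,\dots,Z_n$ independent standard normal, take the triples

$$\Big(Z_j,\quad c+\frac{c-Z_j}{15},\quad c+\frac{y-Z_j}{m^2}\Big),$$

in which only the first statistic is null. Let $\nu=\#\{j:Z_j>y\}$, so that $\Pr(\nu\ge1)\to1-e^{-\rho/3}$.

With probability tending to one, $\max|Z_j|\le2\sqrt{\log m}$. For large $m$, all third $p$-values then lie in $(t_{2n-1},t_{2n+1})$, and all non-null $p$-values exceed $m^{-1/2}$.

Almost surely, exactly one of the first two $p$-values in each triple is below $t_{2n}$. Hence

$$N(t_{2n})=2n-\nu,\qquad N(t_k)\le n\quad(k<2n).$$

Write the larger of these two $p$-values as $t_{2n}+d_j$. Then $N(t_{2n+l})=2n+\#\{j:d_j\le t_l\}$ for $1\le l\le n$. The $d_j$ are independent, with density at most $1+15=16$ on $(0,\rho/3]$. Note that $16\rho/3=4/15$.

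*The case $R_\rho\ge2n$.* By the Glivenko–Cantelli theorem, $R_\rho-2n\le\frac4{15}(R_\rho-2n)+o_P(n)$. So $R_\rho=2n+o_P(n)$ and $\Gamma_\rho=\rho/3+o_P(1)$.

*The case $R_\rho<2n$.* Here $\nu\ge1$, so $1\le R_\rho\le n$ and $T_\rho\le\rho/3$. For $t\le\rho/3$, a second $p$-value is at most $t$ with probability $\bar\Phi(15x(t)-16c)$. This is at most $t$, because $x(t)>2.12$ and $c<1.84$. Chebyshev's inequality on a dyadic grid then shows that, with probability tending to one, $N(t)\le6nt<mt/\rho$ for all $t\in[m^{-1/2},\rho/3]$. Hence $T_\rho<m^{-1/2}$, only nulls are rejected, and $\Gamma_\rho=1$.

The second case occurs when $\nu\ge1$ and $\#\{j:d_j\le t_l\}<l$ for every $l\le n$. Condition on the set $\{j:Z_j>y\}$. For large $m$ its members have $d_j>\rho/3$. The other $d_j$ remain independent, with density at most $16+o(1)$ on $(0,\rho/3]$. Simes' inequality for independent variables (Simes, 1986) bounds the conditional probability that some $l$ violates the condition by $4/15+o(1)$. Therefore

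$$\liminf\mathrm{FDR}(\rho)\ge\frac\rho3+\frac{11}{15}\Big(1-\frac\rho3\Big)(1-e^{-\rho/3})>1.7\,\frac\rho3. \qquad\square$$

## References

Benjamini Y. and Hochberg Y. (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing, *Journal of the Royal Statistical Society B*, 57, 289–300.

Benjamini Y. and Yekutieli D. (2001) The control of the false discovery rate in multiple testing under dependency, *Annals of Statistics*, 29, 1165–1188.

Chernozhukov V., Chetverikov D. and Kato K. (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, *Annals of Statistics*, 41, 2786–2819.

Clarke S. and Hall P. (2009) Robustness of multiple testing procedures against dependence, *Annals of Statistics*, 37, 332–358.

Dobriban E. (2026) The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests, arXiv:2607.12208.

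Dümbgen L., van de Geer S., Veraar M. and Wellner J. (2010) Nemirovski's inequalities revisited, *American Mathematical Monthly*, 117, 138–160.

Farcomeni A. (n.d.) Asymptotic control of the False Discovery Rate under dependence, Università "La Sapienza", Roma.

Farcomeni A. (2007) Some results on the control of the false discovery rate under dependence, *Scandinavian Journal of Statistics*, 34, 275–297.

Fithian W. and Lei L. (2022) Conditional calibration for false discovery rate control under dependence, *Annals of Statistics*, 50, 3091–3118.

Gebelein H. (1941) Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung, *Zeitschrift für Angewandte Mathematik und Mechanik*, 21, 364–379.

Gontscharuk V. and Finner H. (2013) Asymptotic FDR control under weak dependence: a counterexample, *Statistics and Probability Letters*, 83, 1888–1893.

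Lei L. (2026) How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR?, arXiv:2607.14812.

Liu W. and Shao Q.-M. (2014) Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control, *Annals of Statistics*, 42, 2003–2025.

Nguyen D.T. and Fithian W. (2025) Controlling the false discovery rate under a non-parametric graphical dependence model, arXiv:2506.24126.

Shang Z. and Guo W. (2026) A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations, arXiv:2611.32898.

Simes R.J. (1986) An improved Bonferroni procedure for multiple tests of significance, *Biometrika*, 73, 751–754.

Storey J.D. (2002) A direct approach to false discovery rates, *Journal of the Royal Statistical Society B*, 64, 479–498.

Storey J.D., Taylor J.E. and Siegmund D. (2004) Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach, *Journal of the Royal Statistical Society B*, 66, 187–205.

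Strassen V. (1965) The existence of probability measures with given marginals, *Annals of Mathematical Statistics*, 36, 423–439.

Wei Z. (2026) Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence, arXiv:2611.40273.
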